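# One variable is enough: A short proof that large random systems are synergistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The O-information is negative when the dependencies in a system are mainly synergistic. Liardi *et al.* computed its mean for Dirichlet-distributed binary systems and for Gaussian systems with Wishart covariance, and showed by two separate calculations that it diverges to $-\infty$. Here we derive both results from one observation: conditioning on a variable turns either ensemble into the same ensemble with one variable fewer. The mean O-information is therefore determined by the mean entropies of single variables. In the discrete case, divergence follows without evaluating any entropy. The exact formulas and rates then need one beta integral and one gamma integral.

## Introduction

A group of variables can carry information that none of its subgroups reveals, a phenomenon known as *synergy* [1]. The O-information weighs synergy against redundancy using only Shannon entropies [2, 3]. Synergy is common among Gaussian triplets [4], and finite samples bias estimates of the O-information towards it [5].

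Liardi *et al.* [6] proved that synergy dominates large random systems on average. Their proof evaluates the joint, marginal and leave-one-out entropies separately for each ensemble. For binary systems it uses Dirichlet aggregation and the mean entropy of a Dirichlet vector [7]. For Gaussian systems it uses the mean entropy under a Wishart law [8], the Bartlett decomposition and the law of a Schur complement, and then splits a digamma sum by parity.

In this work, we replace these calculations with a single application of the chain rule. Its hypothesis is checked by one substitution in each defining density, so no result about Dirichlet vectors or Wishart matrices is assumed.

## Results

### Large random systems are synergistic on average

Let $\boldsymbol X^n=(X_1,\dots,X_n)$, and let $\boldsymbol X_{-j}$ omit $X_j$. With entropies in nats, the O-information is

$$
\Omega(\boldsymbol X^n)=\sum_{j=1}^n\big[H(X_j)+H(X_j\mid \boldsymbol X_{-j})\big]-2H(\boldsymbol X^n). \tag{1}
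$$

An *ensemble* of size $n$ is a random choice of the distribution $p$ of $\boldsymbol X^n$. We write $\mathbb E_n$ for the average over $p$, put $\omega_n=\mathbb E_n[\Omega]$, and let $\psi=\Gamma'/\Gamma$. The theorem of Ref. [6] has two parts.

**Binary systems.** *If $p\sim\mathrm{Dir}(2^n,\alpha)$ with $\alpha>0$, then*

$$
\omega_n=(n-2)\big[\psi(2^n\alpha+1)-\psi(\alpha+1)\big]+n\big[\psi(2\alpha+1)-\psi(2^{n-1}\alpha+1)\big]. \tag{2}
$$

*For fixed $\alpha$,*

$$
\omega_n=an+b-\frac{n+2}{2^{n+1}\alpha}+\mathcal O(n4^{-n})\;\longrightarrow\;-\infty, \tag{3}
$$

*where $a=\psi(2\alpha+1)-\psi(\alpha+1)-\ln2<0$ and $b=2\psi(\alpha+1)-2\ln\alpha$.*

**Gaussian systems.** *If $p=\mathcal N(0,\Sigma)$ and $\Sigma\sim\mathcal W(I_n,\nu)$ with real $\nu>n-1$, then*

$$
\omega_n=\frac n2\Big[\psi\Big(\frac\nu2\Big)+\psi\Big(\frac{\nu-n+1}2\Big)\Big]-\sum_{k=1}^n\psi\Big(\frac{\nu-n+k}2\Big). \tag{4}
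$$

*For $\nu=n$,*

$$
\omega_n=-\frac{n-1}2\Big[\psi\Big(\frac{n+1}2\Big)-\psi\Big(\frac32\Big)\Big]=-\frac n2\ln n+\mathcal O(n)\;\longrightarrow\;-\infty. \tag{5}
$$

Equation (5) is the closed form of Ref. [6], factorised. Equation (3) makes a small correction: the remainder after $an+b$ is printed there as $\mathcal O(2^{-n})$, but its exact order is $n2^{-n}$.

### One variable determines the mean O-information

Consider one ensemble for each size $n\ge1$, consisting either of distributions on a fixed finite alphabet or of centred non-degenerate Gaussians. We ask for two properties.

- **Symmetry.** Permuting the variables does not change the ensemble.
- **Closure.** Draw $p$ from the ensemble of size $n\geq2$, and then draw a value $y$ of $X_n$ from $p$. The conditional distribution $p(\,\cdot\mid X_n=y)$ follows the ensemble of size $n-1$. Gaussian conditionals are recentred, which changes no entropy.

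Let $h_n=\mathbb E_n[H(X_1)]$, assumed finite. By closure, a variable conditioned on $n-k$ others behaves as an unconditioned variable in a system of size $k$. This gives (see *Methods*)

$$
\boxed{\;\omega_n=n(h_1+h_n)-2\sum_{k=1}^n h_k\;} \tag{6}
$$

Both properties hold for the Dirichlet ensembles with $\alpha$ fixed, and for the Wishart ensembles with $\nu-n$ fixed.

The discrete divergence can be read off at once. Closure gives $h_{n-1}=\mathbb E_n[H(X_1\mid X_n)]$, and hence

$$
h_n-h_{n-1}=\mathbb E_n[I(X_1;X_n)]\ge0 .
$$

On a finite alphabet $h_n$ is bounded, so it increases to a limit $h_\infty$, and its running averages have the same limit. Dividing Eq. (6) by $n$ yields

$$
\lim_{n\to\infty}\frac{\omega_n}{n}=h_1-h_\infty\le h_1-h_2=-\mathbb E_2[I(X_1;X_2)]. \tag{7}
$$

The product distributions of two bits form a null set in the simplex. For a Dirichlet ensemble the right-hand side is therefore strictly negative, and $\omega_n\to-\infty$ linearly.

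### Trees are redundant vertex by vertex

A companion result of Ref. [6] is that $\Omega\ge0$ for Bayesian networks in which every variable has at most one parent. This also follows from a single identity. Let $N(j)$ be the set of neighbours of $j$, and let $\mathrm{TC}(\boldsymbol X_A)=\sum_{i\in A}H(X_i)-H(\boldsymbol X_A)\geq0$ be the total correlation. When the entropies are finite,

$$
\Omega(\boldsymbol X^n)=\sum_{j=1}^n\mathrm{TC}(\boldsymbol X_{N(j)})\ge0. \tag{8}
$$

For a Markov chain this is $\sum_{j=2}^{n-1}I(X_{j-1};X_{j+1})$. For a Naive Bayes model with parent $X_n$ it is $\mathrm{TC}(\boldsymbol X^{n-1})$. The inequality and these two formulas have three separate derivations in Ref. [6].

## Discussion

> *Ab uno disce omnes.* (From one, learn all.)
>
> Virgil, *Aeneid*

Equation (7) explains why the discrete O-information is negative. In a large system, a variable keeps an entropy close to $h_\infty$ until nearly all the others have been observed. The marginal entropy and the joint entropy per variable thus both approach $h_\infty$, and only the leave-one-out entropy falls to $h_1$. Each variable contributes that drop to $\Omega$.

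### Relation to earlier work

The theorem is due to Liardi *et al.* [6], who also noted that $a+\ln2$ is the mean entropy of a random coin. The two factorisations proved in *Methods* are classical. They underlie hyper Markov laws [9] and parameter independence in Bayesian networks [10]. The Wishart one is a case of Theorem 3.2.10 of Ref. [11], and is the step whose iteration gives the Bartlett decomposition. Obtaining mean entropies by differentiating moments is also standard [12].

Writing symmetric measures through entropies averaged over subsets of each size goes back to Han [13], and is developed for $\Omega$ in Ref. [3]. A recursion for $\Omega$ under conditioning appears in Ref. [14], whose Lemma 4 is the last step in our proof of Eq. (8).

Our contribution is to use closure to compare ensembles of different sizes. This removes the need to evaluate joint and conditional entropies, and makes the two parts of the theorem instances of Eq. (6).

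### Limitations and future work

Closure is a strong assumption, and there is no reason to expect it of empirical systems. It would be useful to know whether Eq. (7) survives when closure holds only approximately. The theorem also concerns only means. The Appendix, which the main proof does not use, shows that typical draws behave in the same way, as the simulations of Ref. [6] indicated.

### Conclusion

Dirichlet and Wishart ensembles reproduce themselves under conditioning. Together with the chain rule, this reduces their mean O-information to the entropy of a random coin or of a single Gaussian variable.

## Methods

Besides Euler's beta and gamma integrals, we use two standard properties of $\psi$ [15, Eqs. 6.3.5 and 6.3.18]:

$$
\psi(x+1)=\psi(x)+\frac1x,\qquad \psi(x+1)=\ln x+\frac1{2x}+\mathcal O(x^{-2})\quad(x\to\infty). \tag{9}
$$

The moments differentiated below are finite near the exponent in question, which justifies differentiating under the expectation.

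### Expected $\Omega$ under closure

We claim that, for $1\le k\le n$,

$$
\mathbb E_n\big[H(X_k\mid X_{k+1},\dots,X_n)\big]=h_k. \tag{10}
$$

For $n=k$ this is symmetry. For $n>k$, the entropy on the left is the average over $y$ of $H(X_k\mid X_{k+1},\dots,X_{n-1})$ computed under $p(\,\cdot\mid X_n=y)$. By closure, its mean is the left-hand side with $n-1$ in place of $n$, and the claim follows by induction. For Gaussians the entropy does not depend on $y$, so each step is an equality in distribution and preserves integrability.

Summing Eq. (10) over $k$ gives $\mathbb E_n[H(\boldsymbol X^n)]=\sum_k h_k$ by the chain rule. The case $k=1$ and symmetry give $\mathbb E_n[H(X_j\mid\boldsymbol X_{-j})]=h_1$. Averaging Eq. (1) now proves Eq. (6).

### Expected $\Omega$ in the Dirichlet ensemble

The Dirichlet density is proportional to $\prod_{z\in\{0,1\}^n}p(z)^{\alpha-1}$, which is symmetric. Write

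$$
p(x,y)=q_y\,r_y(x),\qquad x\in\{0,1\}^{n-1},\quad y\in\{0,1\},
$$

where $q$ is the marginal of $X_n$ and $r_y$ is the conditional distribution. Each $r_y$ has $2^{n-1}-1$ free coordinates, all scaled by $q_y$, so the Jacobian is $(q_0q_1)^{2^{n-1}-1}$. With $s=2^{n-1}\alpha$, the density of $(q,r_0,r_1)$ is proportional to

$$
(q_0q_1)^{s-1}\cdot\prod_x r_0(x)^{\alpha-1}\cdot\prod_x r_1(x)^{\alpha-1}. \tag{11}
$$

Thus $r_0$ and $r_1$ are $\mathrm{Dir}(2^{n-1},\alpha)$ and independent of $q$. Since $y$ is drawn from $q$, closure holds.

The first factor gives $\mathbb E[q_1^t]=\Gamma(s+t)\Gamma(2s)/[\Gamma(s)\Gamma(2s+t)]$. Differentiating at $t=1$,

$$
h_n=-2\,\mathbb E[q_1\ln q_1]=\psi(2^n\alpha+1)-\psi(2^{n-1}\alpha+1).
$$

The sum in Eq. (6) telescopes to $\psi(2^n\alpha+1)-\psi(\alpha+1)$, which proves Eq. (2). By Eq. (9),

$$
h_n=\ln2-\frac1{4s}+\mathcal O(4^{-n}),\qquad \sum_{k=1}^nh_k=n\ln2-\frac b2+\frac1{4s}+\mathcal O(4^{-n}).
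$$

Substituting in Eq. (6) gives Eq. (3) with $a=h_1-\ln2$, which is negative by Eq. (7). ∎

### Expected $\Omega$ in the Wishart ensemble

Fix $\delta=\nu-n>-1$. The Wishart density on positive definite matrices is proportional to $(\det\Sigma)^{(\delta-1)/2}e^{-\operatorname{tr}\Sigma/2}$, which is symmetric. Write

$$
\Sigma=\begin{pmatrix}C+ww^{\mathsf T}/v&w\\ w^{\mathsf T}&v\end{pmatrix},
$$

where $v$ is the variance of $X_n$ and $C$ is the conditional covariance of the other variables. The new coordinates range freely over $C\succ0$, $w\in\mathbb R^{n-1}$ and $v>0$. The substitution only shifts the upper block, so its Jacobian is $1$. Since $\det\Sigma=v\det C$, the density of $(C,w,v)$ is proportional to

$$
(\det C)^{(\delta-1)/2}e^{-\operatorname{tr}C/2}\;\cdot\;v^{(\delta-1)/2}e^{-v/2}e^{-|w|^2/(2v)}. \tag{12}
$$

The first factor is the density of size $n-1$ with the same $\delta$, so closure holds.

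Integrating out $w$ contributes $(2\pi v)^{(n-1)/2}$, so $v$ has density proportional to $v^{\nu/2-1}e^{-v/2}$. Hence $\mathbb E[v^t]=2^t\,\Gamma(\nu/2+t)/\Gamma(\nu/2)$. Differentiating at $t=0$,

$$
h_n=\tfrac12\,\mathbb E[\ln(2\pi e v)]=\tfrac12\ln(4\pi e)+\tfrac12\,\psi\Big(\frac{n+\delta}2\Big).
$$

The constant cancels in Eq. (6), leaving Eq. (4).

For $\nu=n$, put $g_k=\psi(k/2)$, so that $kg_k=kg_{k+2}-2$ by Eq. (9). Using this at $k=1$ and $k=n-1$, for $n\ge2$,

$$
2(\omega_n-\omega_{n-1})=g_1+(n-2)g_n-(n-1)g_{n-1}=g_3+(n-2)g_n-(n-1)g_{n+1}.
$$

Starting from $\omega_1=0$, this telescopes to $2\omega_n=(n-1)(g_3-g_{n+1})$. Since $g_{n+1}=\ln n+\mathcal O(1)$, Eq. (5) follows. ∎

### O-information in trees

Let $p=\prod_i p(x_i\mid x_{\pi(i)})$, where $\pi(i)$ is the parent of $i$ and roots are unconditioned. This factorisation has three consequences.

1. Taking expected logarithms shows that $\mathrm{TC}(\boldsymbol X^n)$ is the sum of $I(X_i;X_j)$ over the edges.
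2. The factors containing $x_j$ involve only $j$ and its neighbours, so $I(X_j;\boldsymbol X_{-j})=I(X_j;\boldsymbol X_{N(j)})$.
3. With $x_j$ fixed, the product splits over the components left by deleting $j$. The neighbours of $j$ lie in different components, so they are independent given $X_j$.

Equation (1) can be rewritten as $\Omega=2\,\mathrm{TC}(\boldsymbol X^n)-\sum_jI(X_j;\boldsymbol X_{-j})$. Counting each edge from both ends, the first two facts give

$$
\Omega=\sum_{j=1}^n\Big[\sum_{i\in N(j)}I(X_i;X_j)-I(\boldsymbol X_{N(j)};X_j)\Big].
$$

By the third fact, the entropies conditioned on $X_j$ cancel within each bracket, leaving $\mathrm{TC}(\boldsymbol X_{N(j)})$. This proves Eq. (8). ∎

## Appendix: Typical systems follow the mean

We show that $\Omega/\omega_n\to1$ in probability, both for fixed $\alpha$ and for $\nu=n$. In particular, the fraction of systems with $\Omega<0$ tends to one.

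**Binary systems.** The quantities $H(X_1)$ and $H(\boldsymbol X^n)/n$ are at most $\ln2$ and their means tend to $\ln2$, so both converge to $\ln2$ in $L^1$. Let $R_n=H(X_1\mid\boldsymbol X_{-1})$, which has mean $h_1$. By Eq. (11), $R_n=q_0R'+q_1R''$, where $R'$ and $R''$ are copies of $R_{n-1}$, independent of each other and of $q$. Therefore

$$
\operatorname{Var}R_n=\mathbb E[q_0^2+q_1^2]\operatorname{Var}R_{n-1}=\frac{s+1}{2s+1}\operatorname{Var}R_{n-1}.
$$

The factor tends to $1/2$, so $R_n\to h_1$ in $L^2$. Equation (1) and symmetry then give $\Omega/n\to h_1-\ln2=a$ in $L^1$.

**Gaussian systems.** Expand the joint entropy in Eq. (1) by the chain rule, so that $\Omega$ is a signed sum of $4n$ terms. By symmetry and the proof of Eq. (10), each term is distributed as $H(X_1)$ in an ensemble of some size $k\geq1$. Differentiating $\ln\mathbb E[v^t]$ twice at $t=0$ shows that its variance is $\psi'(k/2)/4$, which is at most $\psi'(1/2)/4$ because $\psi'$ is decreasing. By the triangle inequality in $L^2$, the standard deviation of $\Omega$ is $\mathcal O(n)$. Since $|\omega_n|\sim\frac n2\ln n$, Chebyshev's inequality completes the proof. ∎
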